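# Joint credible sets from marginal densities

Claude

*Autonomous unpublished manuscript*

### Abstract

A Bayesian analysis often reports only the univariate marginals of the posterior. We ask how large the joint Highest Posterior Density (HPD) set can be, given these marginals, and which is the smallest set that has the stated coverage under every joint distribution consistent with them. We answer both questions, with exact leading constants, as the dimension $d$ grows. The smallest set is asymptotically unique. It is a level set of the product of the marginal densities, after each has been clipped at a suitable height. Its volume exceeds that of the largest possible HPD set by an explicit factor of order $d$, while every product of marginal sets with the same guarantee is exponentially larger. In low dimension the product can be exactly optimal. For normal marginals and $d\ge3$ we give a necessary and sufficient condition for the Bonferroni cube to be the HPD set of some joint posterior. At coverage $0.9$ the condition is $d\le 7$.

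## 1 Introduction

The HPD set of a $d$-dimensional posterior is the set of least volume with a given probability $\alpha$. Lee and Nicholls (2020) estimate it in moderate dimension using a density estimation tree, and find that it can be very different from a product of marginal credible sets. Joint density estimation becomes impractical as $d$ grows, but the marginals remain easy to estimate. They are the main output of some algorithms (Rue et al., 2009), and they are often all that is published.

Joint sets built from marginals are usually products. Besag et al. (1995) use equal-tail intervals, Sørbye and Rue (2011) use marginal HPD sets, and Chevaux et al. (2026) use rectangles in thousands of dimensions. The marginal levels can be tuned on the joint distribution. If that is unknown, the Bonferroni rule divides the error $1-\alpha$ among the coordinates. We ask what can be gained by giving up the product shape. Call a set *copula-free* if it has probability at least $\alpha$ under every joint density with the given marginals. How small can such a set be, and how does it compare with the HPD set we might have found had we known the copula?

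Much is known about the worst-case probability of a *given* set. Fréchet (1935) treats products, Strassen (1965) and Kellerer (1984) give dual formulas for general sets, and Côté and Wang (2026) study the resulting set function. Duality reduces the candidates to sublevel sets of additive functions, a fact Vovk et al. (2022) use to describe admissible ways of merging $p$-values. Embrechts and Puccetti (2006) bound the tail of a sum using hinge-shaped dual functions, and Puccetti and Rüschendorf (2014) find the worst-case quantile of a sum at large $d$. We use both the duality and the hinge. We have not found the minimisation of volume over all copula-free sets in this literature. The general solutions we know of are of Bonferroni type. They include the marginal uncertainty set of Bertsimas et al. (2018) and, in discrete form, the subadditivity of smooth max-entropy (Renner and Wolf, 2005).

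Our construction, given in Section 2, does not divide the error among the coordinates. Clip each marginal density at the height which leaves mass $1-\alpha$ beneath it, renormalise, and let $g$ be the product of the results. If $H$ is the entropy of $g$, then $\{g\ge e^{-H}\}$ is copula-free and has volume at most $e^H$.

In Section 3 we prove that this set is asymptotically optimal and unique. Under mild conditions, the least copula-free volume and the greatest HPD volume are asymptotic to

$$\frac{e^H}{\sqrt{2\pi}\,\sigma}\qquad\text{and}\qquad\frac{e^H}{M\sqrt{2\pi}\,\sigma}$$

respectively, where $M$ and $\sigma^2$ are explicit sums of order $d$. Computing the volume of one additive sublevel set by exponential tilting is standard (Bahadur and Ranga Rao, 1960; Kabluchko and Prochno, 2021). The main work here is a matching lower bound over all admissible additive functions, which may be irregular and depend on $d$.

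Section 4 compares these volumes with products of marginal HPD sets and gives exact results in low dimension. Section 5 treats approximate marginals and gives an example, and Section 6 concludes. A local limit lemma is proved in the Appendix.

## 2 Copula-free credible sets

Let $F_1,\dots,F_d$ be distributions on $\mathbb R$ with densities $f_1,\dots,f_d$. Let $\Pi$ be the set of distributions on $\mathbb R^d$ which have a density and have these marginals. Fix $0<\alpha<1$, put $\varepsilon=1-\alpha$, and write $|Q|$ for the volume of a Borel set $Q$. The HPD volume of $F\in\Pi$ is $v(F)=\inf\{|Q|:F(Q)\ge\alpha\}$. Define

$$V_{\rm HPD}=\sup_{F\in\Pi}v(F),\qquad V_{\rm free}=\inf\{|Q|:F(Q)\ge\alpha\text{ for all }F\in\Pi\}.$$

Let $V_{\rm prod}$ be the second infimum restricted to product sets. Then $V_{\rm HPD}\le V_{\rm free}\le V_{\rm prod}$.

### 2.1 Clipped marginals

For each $j$ there is a unique $\gamma_j>0$ with $\int\min(f_j,\gamma_j)=\varepsilon$. Set

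$$g_j=\frac{\min(f_j,\gamma_j)}{\varepsilon},\qquad S_j=\Big(\log\frac{\gamma_j}{f_j}\Big)_+,$$

so that $g_j=(\gamma_j/\varepsilon)e^{-S_j}$ is a density. Let $m_j$ and $\sigma_j^2$ be the mean and variance of $S_j$ under $g_j$. The entropy of $g_j$ is $h_j=\log(\varepsilon/\gamma_j)+m_j$. Write

$$M=\sum_jm_j,\qquad\sigma^2=\sum_j\sigma_j^2,\qquad H=\sum_jh_j,\qquad S(x)=\sum_jS_j(x_j).$$

We assume $M<\infty$. The product density is then

$$g(x)=\prod_jg_j(x_j)=e^{-H-(S(x)-M)},\tag{1}$$

and our credible set is

$$Q^*=\{x:S(x)\le M\}=\{x:g(x)\ge e^{-H}\}.$$

**Theorem 1.** *The set $Q^*$ is copula-free and $|Q^*|\le e^H$. In particular, $\log v(F)\le\sum_jh_j$ for every $F\in\Pi$.*

Proof: we have $f_j=\varepsilon g_j$ wherever $S_j>0$, so $\int S_jf_j=\varepsilon m_j$. Hence $\int S\,dF=\varepsilon M$ for every $F\in\Pi$, and Markov's inequality gives $F(S>M)\le\varepsilon$. Also $1\ge\int_{Q^*}g\ge e^{-H}|Q^*|$. [End of proof]

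A related bound applies to HPD sets alone. For any functions $T_j\ge0$ with $\sum_j\int T_jf_j\le\varepsilon$,

$$V_{\rm HPD}\le\int_{\mathbb R^d}\Big(1-\sum_jT_j(x_j)\Big)_+dx.\tag{2}$$

This is the Neyman–Pearson argument. The integrand $\chi$ lies in $[0,1]$ and satisfies $\int\chi\,dF\ge\alpha$ for $F\in\Pi$. If $F$ has density $f$, and $Q$ is an HPD set with threshold $\gamma>0$, then $\int(1_Q-\chi)(f-\gamma)\ge0$. It follows that $|Q|\le\int\chi$.

### 2.2 Duality in a fixed truncation set

Suppose $w\ge0$ has mass $\mu$ and marginal densities $w_j\le f_j$. Then

$$f(x)=w(x)+(1-\mu)^{1-d}\prod_j(f_j-w_j)(x_j)\tag{3}$$

is the density of a member of $\Pi$. The second term is omitted if $\mu=1$.

Fix $\Omega=\prod_j\Omega_j$ with $0<|\Omega_j|<\infty$. A *penalty* is a collection of bounded measurable functions $T_j:\Omega_j\to[0,\infty)$. We write $T(x)=\sum_jT_j(x_j)$ and ${\rm cost}(T)=\sum_j\int_{\Omega_j}T_jf_j$. Sets such as $\{T<1\}$ are subsets of $\Omega$.

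The next lemma is a form of the known duality for marginal problems with a bound on the density (see Korman et al., 2015). We prove the form we need.

**Lemma 1.**

*(a) If $Q$ is copula-free and $\delta>0$, there is a penalty with ${\rm cost}(T)\le\varepsilon+\delta$ and $|\{T<1\}\setminus Q|\le\delta$.*

*(b) Let $J(e)=\inf\{\int_\Omega(1-T)_+:{\rm cost}(T)\le e\}$. Then $V_{\rm HPD}\ge J(\varepsilon)$.*

Proof: let $\kappa\ge0$ be bounded and measurable on $\Omega$. The set $\{w:0\le w\le\kappa\}$ is convex and weakly compact in $L^2(\Omega)$. The expression ${\rm cost}(T)+\int w(1-T)$ is affine and continuous in each argument. By the minimax theorem (Sion, 1958) we may exchange its maximum over $w$ and its infimum over $T$. That infimum is $\int w$ if $w_j\le f_j$ for all $j$, and $-\infty$ otherwise. There is therefore a $w$ with $0\le w\le\kappa$, marginals $w_j\le f_j$ and mass

$$\mu=\inf_T\Big\{{\rm cost}(T)+\int_\Omega\kappa\,(1-T)_+\Big\}.$$

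Let $F\in\Pi$ be its completion by Eqn. 3.

For (a), take $\kappa=t1_{\Omega\setminus Q}$ with $t>0$. Then $\mu\le F(Q^c)\le\varepsilon$. Given $0<\theta<1$, choose $T$ for which the expression in braces is at most $\varepsilon+\theta$. Then

$${\rm cost}\Big(\frac T{1-\theta}\Big)\le\frac{\varepsilon+\theta}{1-\theta},\qquad|\{T<1-\theta\}\setminus Q|\le\frac{\varepsilon+\theta}{t\theta}.$$

Take $\theta$ small and then $t$ large.

For (b), note that $J$ is finite and convex on $[0,\infty)$, with $J(1)=0$. We may assume $J(\varepsilon)>0$, so $J$ has a negative subgradient $-1/t$ at $\varepsilon$. Taking $\kappa\equiv t$ gives $\mu\ge\inf_e\{e+tJ(e)\}=\varepsilon+tJ(\varepsilon)$. If $F(Q)\ge\alpha$ then $\varepsilon\ge\int_{Q^c}w\ge\mu-t|Q|$, so $|Q|\ge J(\varepsilon)$. [End of proof]

## 3 Credible set volume and convergence

### 3.1 Conditions and truncation

We now fix $\alpha$ and let $d\to\infty$ along a sequence of marginals $f_1,f_2,\dots$. Rescaling a coordinate multiplies $e^H$ and all our volumes by the same factor, and leaves $M$ and $\sigma$ unchanged. The following conditions therefore need only hold after a change of units.

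**Condition 1.** *There are $K<\infty$ and $0<\eta<1$ such that $f_j\le K$ and $\int f_j^{1-\eta}\le K$ for all $j$.*

**Condition 2.** *For every $b>0$ there is $c_b>0$ such that $|\int e^{\mathrm itS_j}g_j|\le1-c_bt^2$ for all $j$ and all $|t|\le b$.*

Both conditions hold if the marginals come from finitely many location-scale families, each with a bounded continuous density on $\mathbb R$ and a finite absolute moment of some positive order. Condition 1 then follows from Hölder's inequality. Condition 2 holds because the law of $S_j$ has support $[0,\infty)$, and so is not a lattice law. Multimodal and heavy-tailed marginals are allowed.

Below, $c$ and $C$ are positive constants independent of $d$ and $j$, and inequalities are asserted for large $d$. Since $\varepsilon\le\gamma_j^\eta\int f_j^{1-\eta}$, Condition 1 gives $c\le\gamma_j\le K$. It follows that $\int e^{\eta S_j}g_j\le C$. Condition 2 at $t=1$ gives $\min(m_j,\sigma_j^2/2)\ge c_1$. Hence $|h_j|\le C$, and both $M$ and $\sigma^2$ lie between $cd$ and $Cd$. Put

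$$V_d=\frac{e^H}{\sqrt{2\pi}\,\sigma}.$$

Take as truncation sets $\Omega_j=\{S_j\le B\log d\}$. For a large enough constant $B$,

$$\int_{\Omega_j^c}(1+S_j)^2g_j\le d^{-3},\qquad F_j(\Omega_j)\ge1-d^{-3},\qquad c\le|\Omega_j|\le Cd^B.\tag{4}$$

Suppose $p_j$ is a density with $p_j\le d^3\,1_{\Omega_j}$. Then $-\log p_j\ge-3\log d$, and $-\log p_j$ exceeds $\log|\Omega_j|+s$ with $p_j$-probability at most $e^{-s}$. Therefore

$$\int p_j|\log p_j|^3\le C\log^3d.\tag{5}$$

We need a local limit theorem which survives perturbation of the $g_j$. It is proved in the Appendix.

**Lemma 2.** *Assume Conditions 1 and 2, and let $k:\mathbb R\to[0,\infty)$ be integrable and of bounded variation.*

*(a) For each $d$ let $p=\prod_jp_j$ be a product density. Suppose that either $p=g$, or*

$$p_j\le d^3\,1_{\Omega_j}\ \text{ for all }j\quad\text{and}\quad\sum_j\|p_j-g_j\|_1\le2d^{5/6}.\tag{6}$$

*Let $Y\sim p$ and $\Sigma=-\log p(Y)$. Then $(\Sigma-E\Sigma)/\sigma$ converges in law to $N(0,1)$. If $y_d-E\Sigma=o(\sigma)$, then $\sqrt{2\pi}\,\sigma\,Ek(\Sigma-y_d)\to\int k$.*

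*(b) If $Y\sim g$ and $I$ is a set of at least $d/3$ coordinates, then $\sup_yEk\big(\sum_{j\in I}S_j(Y_j)-y\big)=O(d^{-1/2})$.*

Let $k_0(y)=e^y1(y\le0)$ and $k_1(y)=|y|k_0(y)$. Both integrate to one. Eqn. 1 and Lemma 2(a) with $p=g$ give

$$|Q^*|=e^HE_gk_0(S-M)\sim V_d,\qquad\int\Big(1-\frac SM\Big)_+=\frac{e^H}ME_gk_1(S-M)\sim\frac{V_d}M.\tag{7}$$

### 3.2 A lower bound for every penalty

We next show that no penalty improves on Eqn. 7. We tilt Lebesgue measure by the penalty and compare the tilted density with $g$. Any divergence between the two increases the volume.

**Lemma 3.** *Assume Conditions 1 and 2. For each $d$ let $T$ be a penalty on $\Omega$ with ${\rm cost}(T)\le\varepsilon(1+d^{-3})$. Then*

$$|\{T<1\}|\ge(1-o(1))V_d,\qquad\int_\Omega(1-T)_+\ge(1-o(1))\frac{V_d}M.$$

*If in addition $|\{T<1\}|\le(1+o(1))V_d$, then $|Q^*\setminus\{T<1\}|=o(V_d)$.*

Proof: there are five steps.

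*Step 1: flatten the minima.* Choose $q_j\ge0$ with $|\{T_j<q_j\}|\le d^{-3}\le|\{T_j\le q_j\}|$, and replace $T_j$ by $\max(T_j,q_j)$. This adds at most $Kd^{-3}q_j$ to $\int T_jf_j$, which was at least $q_j/2$. The new penalty therefore has

$${\rm cost}(T)\le\varepsilon(1+d^{-2}).$$

Since $T$ has increased, it is enough to prove all three claims for the new penalty.

*Step 2: construct comparison densities.* Write $f_j=\varepsilon g_j+\alpha r_j$, where $r_j=(f_j-\gamma_j)_+/\alpha$. This $r_j$ is a density supported on $\{S_j=0\}$, and $r_j\le Cg_j$. Let $\delta_j=\int_{\Omega_j^c}g_j$. For $0\le u\le d^{-1/6}$ define densities on $\Omega_j$ by

$$g_j^u=(1-u)g_j1_{\Omega_j}+\big(u+(1-u)\delta_j\big)r_j,$$

and let $g^u=\prod_jg_j^u$. For large $d$ we have $g_j^u\le(1-u)f_j/\varepsilon$, so

$$\int Tg^u\le(1-u)(1+d^{-2}).\tag{8}$$

On $\Omega_j$ we have $|g_j^u/g_j-1|\le C(u+d^{-3})$. Thus $\|g_j^u-g_j\|_1\le C(u+d^{-3})$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence also gives ${\rm KL}(g_j^u\|g_j)\le C(u^2+d^{-3})$. The entropy of $g_j^u$ equals $\log(\varepsilon/\gamma_j)+\int S_jg_j^u-{\rm KL}(g_j^u\|g_j)$. By Eqn. 4, the entropy $H^u$ of $g^u$ therefore satisfies

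$$H^u\ge H-uM-C(du^2+d^{-2}).\tag{9}$$

*Step 3: tilt.* For $\lambda\ge0$ let $p=\prod_jp_j$ be the density on $\Omega$ proportional to $e^{-\lambda T}$. Step 1 ensures that $p_j\le d^3$. Put $W=\lambda(T-1)$ and define the number $D$ by

$$p=e^{-H-D-W}\quad\text{on }\Omega.\tag{10}$$

We choose $\lambda$ so that $-1$ is a median of $W$ under $p$. To see that this is possible, note that the law of $W$ is weakly continuous in $\lambda$, and that $P(W<-1)=0$ for $\lambda\le1$. Eqn. 8 with $u=d^{-2}$ shows that the essential infimum of $T$ is below one, so $P(W<-1)\to1$ as $\lambda\to\infty$. At the infimum of those $\lambda$ for which $P(W<-1)>1/2$, we have $P(W<-1)\le1/2\le P(W\le-1)$, as required.

By Eqn. 10,

$$|\{T<1\}|=e^{H+D}E_p[e^W1(W<0)],\qquad\int_\Omega(1-T)_+=\frac{e^{H+D}}\lambda E_pk_1(W).\tag{11}$$

Eqn. 10 also gives the identity

$$D={\rm KL}(g^u\|p)+H^u-H+\lambda\Big(1-\int Tg^u\Big).$$

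Insert Eqns 8 and 9, first with $u=u_0=d^{-2}$ and then with $u=d^{-1/6}$. We obtain

$$D\ge{\rm KL}(g^{u_0}\|p)-C/d,\qquad\lambda\le(1+o(1))\big(M+d^{1/6}D+Cd^{5/6}\big).\tag{12}$$

*Step 4: bound the volumes.* By passing to subsequences we may treat two cases separately.

Suppose $D>d^{2/3}$. The standard deviation $s$ of $W$ is at most $C\sqrt d\log d$, by Eqn. 5. A median lies within $s$ of the mean, so Chebyshev's inequality gives $P(-1-3s\le W\le-1)\ge1/4$. Both expectations in Eqn. 11 are thus at least $e^{-1-3s}/4$. Also $\lambda\le CdD$ by Eqn. 12. Both quantities in Eqn. 11 then exceed $e^{H+D/2}$, whose ratio to $V_d$ diverges.

Suppose instead that $D\le d^{2/3}$. By Eqn. 12 and the inequalities of Pinsker and Cauchy–Schwarz,

$$\sum_j\|p_j-g_j\|_1\le\sqrt{2d\,{\rm KL}(g^{u_0}\|p)}+C/d\le2d^{5/6}.$$

Lemma 2(a) applies, with $W=\Sigma-H-D$. Since $W$ is asymptotically normal with median $-1$, its mean is $o(\sigma)$. Both expectations in Eqn. 11 are therefore asymptotic to $1/(\sqrt{2\pi}\sigma)$, and

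$$|\{T<1\}|\sim e^DV_d,\qquad\int_\Omega(1-T)_+\sim e^DV_d/\lambda.$$

Eqn. 12 gives $D\ge-C/d$ and $\lambda\le(1+o(1))M$. This proves both lower bounds.

*Step 5: identify the set.* Suppose $|\{T<1\}|\le(1+o(1))V_d$. Then the second case of Step 4 applies and $D\to0$. By Eqn. 12 and Pinsker's inequality, $\|p-g\|_1\to0$.

Let $P^*$ be the uniform distribution on $Q^*$. Its density is $e^H|Q^*|^{-1}k_0(S-M)\,g$. Split the coordinates into two halves, and let $I$ be either half. Integrate out the other half using Lemma 2(b) and Eqn. 7. This shows that the $P^*$-density of $(x_j)_{j\in I}$ is at most $C\prod_{j\in I}g_j$.

Now $\prod_{j\in I}p_j/g_j\to1$ in $g$-probability, and hence in $P^*$-probability. Multiplying the two halves gives $p/g\to1$ in $P^*$-probability. In particular $P^*(\Omega)\to1$, and Eqns 1 and 10 show that $W-(S-M)\to0$ in $P^*$-probability.

Finally, Lemma 2(a) gives $P^*(S-M\ge-\delta)\to1-e^{-\delta}$ for each $\delta>0$. Letting $\delta$ decrease to zero, we conclude that $P^*(\{T<1\})\to1$. [End of proof]

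### 3.3 The smallest copula-free set and the largest HPD set

**Theorem 2.** *Under Conditions 1 and 2, as $d\to\infty$,*

$$V_{\rm free}\sim|Q^*|\sim\frac{e^H}{\sqrt{2\pi}\,\sigma},\qquad V_{\rm HPD}\sim\frac{e^H}{M\sqrt{2\pi}\,\sigma}.$$

*Moreover, any copula-free sets $Q_d$ with $|Q_d|\sim V_{\rm free}$ satisfy*

$$\frac{|Q_d\,\Delta\,Q^*|}{|Q^*|}\to0,$$

*where $\Delta$ denotes symmetric difference.*

Proof: the upper bounds follow from Eqn. 7, using Theorem 1 for $V_{\rm free}$ and Eqn. 2 with $T_j=S_j/M$ for $V_{\rm HPD}$. The lower bound on $V_{\rm HPD}$ follows from Lemmas 1(b) and 3.

Let $Q_d$ be copula-free. Apply Lemma 1(a) with $\delta=\min(\varepsilon d^{-3},V_d/d)$. This gives a penalty to which Lemma 3 applies, with $|\{T<1\}\setminus Q_d|\le V_d/d$. Hence $|Q_d|\ge(1-o(1))V_d$.

If $|Q_d|\sim V_d$, then $|\{T<1\}|\le(1+o(1))V_d$. The last part of Lemma 3 gives $|Q^*\setminus Q_d|=o(V_d)$. Since $|Q_d|\sim|Q^*|$, we also have $|Q_d\setminus Q^*|=o(V_d)$. [End of proof]

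Knowledge of the copula may shrink the credible set a great deal for a particular posterior. Theorem 2 shows that the reduction it guarantees is only the factor $M$, which is of order $d$.

## 4 Products of marginal HPD sets

A product $\prod_jQ_j$ with errors $\varepsilon_j=F_j(Q_j^c)$ is copula-free if and only if $\sum_j\varepsilon_j\le\varepsilon$ (Fréchet, 1935). For necessity, lay the events $\{X_j\notin Q_j\}$ end to end around a circle of unit length, and draw the coordinates independently given a uniform point on the circle. The best product therefore consists of marginal HPD sets with Bonferroni errors.

### 4.1 General marginals

Part (a) of the next theorem is essentially the two-marginal duality of Strassen (1965). We include it for comparison with the other two parts.

**Theorem 3.**

*(a) If $d=2$ then $V_{\rm prod}=V_{\rm free}$ for all marginals.*

*(b) If $d=3$ then $V_{\rm prod}/V_{\rm free}$ is unbounded over the choice of marginals.*

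*(c) Under Conditions 1 and 2, $V_{\rm prod}\ge e^{cd}|Q^*|$ for large $d$.*

Proof: for (a), let $Q$ be copula-free. Choose $\Omega_j$ with $F_j(\Omega_j^c)\le\delta$ and take $T$ from Lemma 1(a). For $0<u<1$ the product $\{T_1<u\}\times\{T_2<1-u\}$ lies in $\{T<1\}$, so its volume is at most $|Q|+\delta$. Its total error, averaged over $u$, is at most $\varepsilon+3\delta$. Fix a $u$ achieving this bound and replace the factors by marginal HPD sets with the same errors. HPD length is a continuous function of the error, from $[0,1)$ to $(0,\infty]$. Let $\delta\to0$ along a sequence on which both errors converge.

For (b), put $q=2\varepsilon/3$ and take $N\ge1$. Let each marginal spread mass $1-q$ uniformly on $[0,1]$ and mass $q$ uniformly on $(1,1+N]$. The points of $[0,1+N]^3$ with at most one coordinate above one form a set of volume $1+3N$. By Markov's inequality this set is copula-free. In a copula-free product, two errors are at most $3q/4$, so two factors have length at least $N/4$. The third has length at least $\alpha$. Thus $V_{\rm prod}\ge\alpha N^2/16$.

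For (c), put $\theta=\eta/2$. Under $g_j$, the event $\{S_j=0\}$ has probability at least $\gamma_j\alpha/(\varepsilon K)\ge c$. Since $m_j\ge c$ and $e^y-1-y>0$ for $y\ne0$,

$$\int g_j^{1-\theta}=e^{\theta h_j}\int e^{\theta(S_j-m_j)}g_j\ge(1+c)e^{\theta h_j}.$$

For a factor $Q_j$ of a copula-free product, the Hölder and Cauchy–Schwarz inequalities give

$$|Q_j|^\theta\ge\int_{Q_j}g_j^{1-\theta}\ge(1+c)e^{\theta h_j}-C\sqrt{\varepsilon_j}.$$

As $\sum_j\varepsilon_j\le1$, all but a bounded number of factors satisfy $|Q_j|\ge e^{h_j+c}$. The others satisfy $|Q_j|\ge\alpha/K\ge e^{h_j-C}$. Multiply these bounds and use $|Q^*|\le e^H$. [End of proof]

### 4.2 Normal marginals

For normal marginals the product remains optimal beyond $d=2$, and can even be the true HPD set. Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. The Bonferroni cube is $[-z,z]^d$, where $2d\,\bar\Phi(z)=\varepsilon$.

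**Theorem 4.** *Let $d\ge3$ and let the marginals be standard normal. The Bonferroni cube is the level-$\alpha$ HPD set of some $F\in\Pi$ if and only if $z^2\ge d-1$. In that case $V_{\rm HPD}=V_{\rm free}=V_{\rm prod}=(2z)^d$. Otherwise $V_{\rm HPD}<(2z)^d$.*

Proof: put $\beta=z^2$, $t_j=|x_j|/z$ and $\rho(t)=e^{\beta(1-t^2)/2}$, so that $\varphi(x_j)=\varphi(z)\rho(t_j)$.

Suppose $\beta\ge d-1$. For $t\ge1$ let $a(t)=\rho(t)^{1/(d-1)}$. Attach to the cube the $d$ disjoint arms

$$\{x:t_j>1,\ t_l<a(t_j)\text{ for all }l\ne j\},\qquad j=1,\dots,d.$$

Let $w$ equal $\kappa=\varphi(z)/(2z)^{d-1}$ on the cube and its arms, and zero elsewhere. Its $j$th marginal is exactly $\varphi(x_j)$ when $t_j>1$. When $t_j=s<1$ it is $\varphi(x_j)-\varphi(z)R(s)$, where

$$R(s)=\rho(s)-1-(d-1)\int_1^{\tau(s)}a(t)^{d-2}dt,\qquad\tau(s)^2=1+\frac{2(d-1)}\beta\log\frac1s.$$

Here $\tau$ is the inverse of $a$. We claim that $R>0$ on $(0,1)$. We have $R(1)=0$ and

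$$-R'(s)=\beta s\rho(s)-\frac{(d-1)^2s^{d-3}}{\beta\,\tau(s)}.$$

For $d\ge4$ this is positive, because $s^{d-3}\le s$ and $\rho(s),\tau(s)>1$.

For $d=3$ put $y=\log(1/s)$. The logarithm of the ratio of the two terms is

$$2\log(\beta/2)-y+\tfrac\beta2(1-e^{-2y})+\tfrac12\log(1+4y/\beta).$$

This function is concave, and at $y=0$ it is nonnegative with positive derivative. So $R$ first rises and then falls as $s$ decreases from one. The claim follows because

$$R(0+)\ge e-1-2\int_1^\infty e^{(1-t^2)/2}dt=e-1-\frac{2\bar\Phi(1)}{\varphi(1)}>0.4.$$

Now complete $w$ by Eqn. 3. The added term vanishes outside the cube and is positive almost everywhere inside it. Hence $\{f>\kappa\}$ is the cube, up to a null set. At most one coordinate lies outside $[-z,z]$ almost surely, so the cube has probability $1-2d\,\bar\Phi(z)=\alpha$. It is the HPD set, and $(2z)^d\le V_{\rm HPD}\le V_{\rm free}\le V_{\rm prod}\le(2z)^d$.

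Conversely, suppose $\beta<d-1$. For small $\delta>0$ let $z_-=z(1-\delta)$, and define $z_+$ by $\bar\Phi(z_-)+\bar\Phi(z_+)=2\bar\Phi(z)$. Taylor expansion gives $z_+=z(1+\delta+\beta\delta^2+O(\delta^3))$. The functions

$$T_j(x_j)=\tfrac12\,1(|x_j|>z_-)+\tfrac12\,1(|x_j|>z_+)$$

satisfy $\sum_j\int T_jf_j=\varepsilon$. By Eqn. 2,

$$V_{\rm HPD}\le(2z_-)^d+d(2z_-)^{d-1}(z_+-z_-)=(2z)^d\Big(1+\frac d2(\beta-d+1)\delta^2+O(\delta^3)\Big).$$

This is less than $(2z)^d$ for small $\delta$. [End of proof]

The condition can be written $1-\alpha\le d\,P(\chi_1^2>d-1)$. The right side decreases in $d\ge3$, and equals $0.10014$, $0.0652$ and $0.0421$ at $d=7,8,9$. The condition therefore holds up to $d=7$ at $\alpha=0.9$, and up to $d=8$ at $\alpha=0.95$.

## 5 Calibration and an example

### 5.1 Calibrating the set for approximate marginals

In practice we clip approximations $\hat f_j$, for example one-dimensional tree estimates, and obtain $\hat\gamma_j$ and $\hat S_j$. Apply Markov's inequality to $\sum_j\min(\hat S_j,t)$. For any $t>0$ and any true posterior $F$ this gives

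$$F\Big(\sum_j\hat S_j>t\Big)\le\frac1t\sum_j\int_0^tF_j\big(\hat f_j<\hat\gamma_je^{-s}\big)\,ds.$$

Each integrand is the true non-coverage of a univariate HPD set of the approximation. These are the quantities estimated by the calibration procedures of Lee et al. (2019) and Xing et al. (2019). Marginal calibration across levels thus bounds the joint coverage.

### 5.2 Normal marginals in high dimension

For standard normal marginals, $\gamma_j=\varphi(z_0)$, where $2z_0\varphi(z_0)+2\bar\Phi(z_0)=\varepsilon$. Equivalently, $z_0^2$ is the $\alpha$-quantile of $\chi_3^2$. Also $m_j=\{z_0\varphi(z_0)+(1-z_0^2)\bar\Phi(z_0)\}/\varepsilon$. At $\alpha=0.9$, with constants rounded,

$$Q^*=\Big\{x:\sum_j(x_j^2-6.251)_+\le0.2242\,d\Big\}.$$

Theorem 1 gives $|Q^*|^{1/d}\le6.39$ in every dimension, and Theorem 2 gives $V_{\rm free}/V_{\rm HPD}\sim0.1121\,d$.

The side of the Bonferroni cube grows like $\sqrt{8\log d}$. It is $6.58$ at $d=100$ and $7.78$ at $d=1000$, where the cube has more than $10^{85}$ times the volume of $Q^*$. A cube tuned to exact coverage under independence has the same growth. At large $d$, therefore, $Q^*$ is smaller even than this tuned product, although it makes no assumption on dependence.

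## 6 Conclusion

The marginals of a posterior determine an asymptotically unique smallest joint credible set, which can be computed from one-dimensional integrals. Its volume is within a factor of order $d$ of the best guarantee available from the full joint density. Products of marginal HPD sets can be exactly optimal in low dimension, but lose an exponential factor in high dimension.

These are worst-case statements, and $Q^*$ may be very conservative for a given posterior. If joint samples are available, its threshold can be lowered to the $\alpha$-quantile of $S$. Theorem 2 is asymptotic, and we have not determined the first dimension at which the cube ceases to be the smallest copula-free set for normal marginals.

The construction also applies to the bivariate marginals shown in a pairs plot. Clipping them in the same way gives a set $\{\sum_{j<l}S_{jl}\le\sum_{j<l}m_{jl}\}$ with coverage at least $\alpha$. Finner's (1992) inequality gives $\int\prod_{j<l}g_{jl}^{1/(d-1)}\le1$, so its volume is at most $\exp\{\sum_{j<l}h_{jl}/(d-1)\}$. We leave open the optimal use of overlapping marginals.

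## Appendix

### Proof of Lemma 2

We use the Fourier method for non-lattice local limit theorems (Stone, 1965). Let $\xi_j=-\log p_j(Y_j)$ and $s^2=\sum_j{\rm Var}(\xi_j)$.

We first show that $s^2\sim\sigma^2$ under Eqn. 6. For $l=1,2$ and $y,y'\in[0,d^3]$,

$$|y(\log y)^l-y'(\log y')^l|\le C\log^2d\,\big(|y-y'|+d^{-B-1}\big).$$

This follows by bounding the derivative above $d^{-B-1}$ and the function itself below that value. Integrate over $\Omega_j$ with $y=p_j$ and $y'=g_j$, and use Eqn. 4 for $|\Omega_j|$ and for the complement. The first two moments of $\xi_j$ then differ from those of $-\log g_j$ under $g_j$ by at most $C\log^2d\,(\|p_j-g_j\|_1+d^{-1})$. The first moments are $O(\log d)$, so

$$|s^2-\sigma^2|\le Cd^{5/6}\log^3d=o(\sigma^2).$$

When $p=g$ we have $s=\sigma$ exactly. In either case $\nu=\sum_jE|\xi_j-E\xi_j|^3\le Cd\log^3d$, by Eqn. 5 or by the exponential moment of $S_j$. Lyapunov's theorem gives the normal limit.

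Let $\zeta$ be the characteristic function of $\Sigma-E\Sigma$. Taylor expansion for the symmetrised variables gives

$$|\zeta(t)|^2\le\exp\big(-s^2t^2+\tfrac43\nu|t|^3\big).$$

Hence $|\zeta(t)|\le e^{-cdt^2}$ for $|t|\le(\log d)^{-4}$.

Now fix $b$ and let $(\log d)^{-4}\le|t|\le b$. The map $y\mapsto y^{1-\mathrm it}$ is Lipschitz on $[0,\infty)$ with constant $1+b$. By Condition 2,

$$|Ee^{\mathrm it\xi_j}|\le1-c_bt^2+(1+b)\|p_j-g_j\|_1.$$

Therefore $|\zeta(t)|\le\exp\{-c_bdt^2+2(1+b)d^{5/6}\}\le e^{-c_bdt^2/2}$. Together, the two ranges give a Gaussian bound on all of $[-b,b]$.

Suppose first that $k$ is continuous and integrable, with Fourier transform $\hat k$ supported in $[-b,b]$. Then

$$\sigma Ek(\Sigma-y_d)=\frac1{2\pi}\int\hat k(t/\sigma)\,e^{\mathrm it(E\Sigma-y_d)/\sigma}\zeta(t/\sigma)\,dt\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int k$$

by dominated convergence. An integrable function of bounded variation lies between two such functions whose integrals are arbitrarily close (Vaaler, 1985). This proves (a).

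For (b), take one such majorant of $k$. Fourier inversion and Condition 2 bound the expectation, uniformly in $y$, by a constant times $\int e^{-c_bdt^2/3}dt=O(d^{-1/2})$. [End of proof]
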